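# The worst-case strength of path and cycle inequalities for bilinear terms in network interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual formulation of a network interdiction problem has one bilinear term per arc. The path and cycle inequalities of Davarnia, Richard, and Tawarmalani convexify these terms one at a time over the dual network polytope. We determine how much more can be gained by convexifying all of them at once. Consider a point whose interdiction variables sum to at most a positive integer $B$ and whose fractional interdiction variables lie in $[\eta,1-\eta]$. We compare the amounts by which the two relaxations overestimate a nonnegative combination of the terms at this point. The worst-case ratio is $\Theta(1/\eta+\log B/H(\eta))$, where $H$ is the binary entropy function, regardless of the size of the network. The lower bound is attained on transportation networks. For fixed $\eta$, fixed $\delta\in(0,1)$, and large $B$, it persists after adding all multipath and multicycle inequalities and the simultaneous convex hull of every $B^{1-\delta}$ terms. For fixed rational $\eta<1/7$ and unrestricted $B$, it is NP-hard to approximate the overestimate of the full convex hull within a factor $1/(7\eta)$.

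**Key words.** bilinear functions, envelopes, network interdiction, metric embeddings, expanders

**AMS subject classifications.** 90C26, 90C35, 90C57, 46B85

## 1. Introduction

In a network interdiction problem (NIP), a leader disables arcs in order to reduce the reward that a follower collects by routing flow [20]. Dualizing the follower's problem yields a single minimization problem. Its objective contains, for every arc, the product of an interdiction variable and a dual variable. The standard practice is to replace each product by its McCormick envelopes [18], which ignore the constraints linking the dual variables.

Davarnia, Richard, and Tawarmalani [5] showed how to use these constraints. They proved that the convex hull of one product over the whole dual network polytope is described by inequalities indexed by paths and cycles. They also derived multipath and multicycle inequalities that involve several products. In their experiments on transportation networks, bounds improved considerably when McCormick envelopes were replaced by one-term hulls, and improved again with two-term hulls.

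In this paper, we ask how much can remain to be gained. How far are the path and cycle inequalities from the simultaneous convex hull of *all* the products? Does the answer change if two, or many, products are convexified together?

Questions of this type have been studied over boxes. Luedtke, Namazifar, and Linderoth [14] measure a relaxation by the ratio between its gap and that of the convex hull at a given point. Boland et al. [1] prove that the worst-case ratio for McCormick relaxations of bilinear functions on $[0,1]^n$ is $\Theta(\sqrt n)$. These results do not apply to NIPs, whose products share no variables and interact only through side constraints. Khademnia and Davarnia [9] extend the approach of [5] to primal network polytopes. Pacheco, Carvalho, and Yu [19] study dual network polyhedra in which the leader controls arc costs. Both papers concern the structure and generation of valid inequalities. For the relaxation of [5], the only earlier guarantee known to us is the elementary one obtained by averaging: the ratio is at most the number of fractional interdiction variables.

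We show that the ratio depends on the leader's budget $B$ and on the distance $\eta$ of the fractional variables from $\{0,1\}$, and not on the number of arcs. We determine it up to an absolute constant for all $B$ and $\eta$. At half-integral points it is $\Theta(\log 2B)$, whereas over general polytopes it can be $2B$. As in [1, 14], our results compare relaxations at a given point. They do not bound ratios of optimal values.

The upper bound uses the random distance functions of Bourgain [2], with the trade-off between probability and distortion found by Matoušek [15, 16]. Weighting the points is an idea also used in prioritized embeddings [6, 7]. Distributions over Lipschitz functions are studied in [17] and are used in [4] to bound flow-cut gaps. Expanders are the classical source of logarithmic flow-cut gaps [12, 13], and our many-term bound is in the spirit of the local-global trade-offs of [3]. We contribute the reduction from simultaneous convexification to embeddings, and instances in which a metric loss of order $\log B/\log(1/\eta)$ is multiplied by a loss of order $1/\eta$ caused by one-sided constraints.

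Section 2 states the main theorem and proves the upper bound. Section 3 contains the lower bounds and the hardness result. Section 4 lists open questions, and section 5 gives a deferred proof.

**Notation.** Logarithms are in base 2, $a^+=\max\{a,0\}$, and $\circ$ is the componentwise product. All random variables take finitely many values. The entropy $H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$ is increasing on $(0,1/2]$, where it satisfies
$$\eta\log(1/\eta)\le H(\eta)\le 2\eta\log(1/\eta).\tag{1.1}$$

## 2. Strength of path and cycle inequalities

Let $G(V,E)$ be a directed network without loops, with rewards $r$, capacities $u\ge0$, and supplies $f$. Given bounds $\hat\theta$ and $\hat\gamma$, the dual network polytope is
$$\Xi=\left\{x=(\theta;\gamma)\ \middle|\ \theta_i-\theta_j+\gamma_e\ge r_e\ \ \forall e=(i,j)\in E,\quad 0\le\theta\le\hat\theta,\quad 0\le\gamma\le\hat\gamma\right\}.$$
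For $T\subseteq E$, define
$$\mathcal S_T=\left\{(x;y;z)\in\Xi\times[0,1]^E\times\mathbb R^E\ \middle|\ z_e=\gamma_ey_e\ \ \forall e\in T\right\},$$
and write $\mathcal S=\mathcal S_E$. Let $\mathcal D^b$ be the set of points of $\mathcal S$ with $y$ binary and $\mathbf 1^\top y\le b$. The discrete NIP with budget $b$ minimizes $f^\top\theta+u^\top\gamma-u^\top z$ over $\mathcal D^b$.

We study the relaxations
$$\mathcal R_t=\bigcap_{|T|\le t}\operatorname{conv}(\mathcal S_T).$$
By [5, Theorem 4.8], $\mathcal R_1$ is described by the linear constraints of $\mathcal S$ and the McCormick, path, and cycle inequalities. The two disjunctive bounds in [5, section 5] are based on $\mathcal R_1$ and $\mathcal R_2$.

For a subnetwork $P$ whose underlying undirected graph is a path or a cycle, let $\mathcal S(P)$ be the set $\mathcal S$ formed for $P$ alone. Let $\mathcal R_t^+$ consist of the points of $\mathcal R_t$ whose restriction to every such $P$ lies in $\operatorname{conv}(\mathcal S(P))$. Each multipath or multicycle inequality of [5, Proposition 4.9] is derived from the constraints of a single $P$, and so holds on $\mathcal R_t^+$.

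Fix $(x;y)\in\Xi\times[0,1]^E$. For a polytope $\mathcal Q$, we define its *errors* and its *gap* at $(x;y)$ by
$$\operatorname{Err}(\mathcal Q)=\{\varepsilon\mid (x;y;\gamma\circ y+\varepsilon)\in\mathcal Q\},\qquad \operatorname{gap}(\mathcal Q)=\max\{u^\top\varepsilon\mid\varepsilon\in\operatorname{Err}(\mathcal Q)\}.$$
We measure overestimation because $z$ has nonpositive objective coefficients. In particular, $\operatorname{gap}(\operatorname{conv}\mathcal S)$ is the difference between the concave envelope of $\sum_eu_e\gamma_ey_e$ and the function itself.

A *decomposition* of $(x;y)$ is a random vector $(X;Y)$, with $X=(\Theta;\Gamma)$, that takes values in $\Xi\times[0,1]^E$ and has mean $(x;y)$. Its *error* on arc $e$ is $\operatorname{Cov}(\Gamma_e,Y_e)$. By the definition of a convex hull, $\varepsilon\in\operatorname{Err}(\operatorname{conv}\mathcal S_T)$ if and only if some decomposition has error $\varepsilon_e$ on every $e\in T$. A linear constraint that is tight at $(x;y)$ is tight at every value of $(X;Y)$.

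*Example 1.* Consider a directed triangle with $r_e=u_e=1$, $\hat\theta_i=1$, and $\hat\gamma_e=2$, at the point $\theta_i=y_e=1/2$, $\gamma_e=1$. Every decomposition satisfies $\Gamma_e-1=\Theta_j-\Theta_i$ for $e=(i,j)$. Its error on $e$ is therefore
$$\mathbb E[(Y_e-\tfrac12)(\Theta_j-\Theta_i)]\le\tfrac12\mathbb E|\Theta_j-\Theta_i|.$$
For one arc, error $1/2$ is reached by letting $(\Theta_i,\Theta_j,Y_e)$ equal $(0,1,1)$ or $(1,0,0)$. Thus $\operatorname{gap}(\mathcal R_1)=3/2$. However, the pairwise distances between three points of $[0,1]$ sum to at most 2, so $\operatorname{gap}(\operatorname{conv}\mathcal S)\le1$.

In Example 1, a one-term hull needs to separate only one pair of nodes on the real line, while the full hull must separate all pairs with a single distribution. Our main theorem quantifies this effect.

For an integer $B\ge1$ and $\eta\in(0,1/2]$, we call $(x;y)$ a *$(B,\eta)$-point* if $\mathbf 1^\top y\le B$ and $y_e\in\{0,1\}\cup[\eta,1-\eta]$ for all $e$. We set
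$$\rho(B,\eta)=\frac1\eta+\frac{\log B}{H(\eta)}.$$
A *transportation network* is a bipartite network, not necessarily complete, whose arcs go from plants to markets.

**Theorem 2.1.** *There are absolute constants $c>0$ and $C\ge2$ such that the following hold for every integer $B\ge1$ and every $\eta\in(0,1/2]$.*

(i) *For every network, every $u\ge0$, and every $(B,\eta)$-point,*
$$\operatorname{gap}(\mathcal R_1)\le2^{12}\rho(B,\eta)\operatorname{gap}(\operatorname{conv}\mathcal D^{2B})\le2^{12}\rho(B,\eta)\operatorname{gap}(\operatorname{conv}\mathcal S).$$

(ii) *Some transportation network with $u=\mathbf 1$ has a $(B,\eta)$-point at which*
$$\operatorname{gap}(\mathcal R_1)\ge c\,\rho(B,\eta)\operatorname{gap}(\operatorname{conv}\mathcal S)>0.$$

(iii) *For every integer $t$ with $1\le t\le\eta^CB$, some transportation network with $u=\mathbf 1$ has a $(B,\eta)$-point at which*
$$\operatorname{gap}(\mathcal R_t^+)\ge c\,\frac{\log(B/t)}{H(\eta)}\operatorname{gap}(\operatorname{conv}\mathcal S)>0.$$

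For fixed $\delta\in(0,1)$, parts (i) and (iii) match whenever $t\le B^{1-\delta}$ and $\eta\ge B^{-\delta/C}$. In this range, $\mathcal R_t^+$ improves the worst-case ratio of $\mathcal R_1$ by only a constant factor. We prove (i) next and the other parts in section 3.

### 2.1. Derivation of the upper bound

We first associate a distance with the point $x$. Form an undirected graph on $W=V\cup E\cup\{o\}$ with the following edges:

- for $i\in V$, an edge $\{o,i\}$ of length $\min\{\theta_i,\hat\theta_i-\theta_i\}$;
- for $e=(i,j)\in E$, an edge $\{i,e\}$ of length $\min\{\gamma_e,\hat\gamma_e-\gamma_e\}$;
- for $e=(i,j)\in E$, an edge $\{e,j\}$ of length $\theta_i-\theta_j+\gamma_e-r_e$.

Let $d$ be its shortest-path pseudometric, and write $d_e=d(i,e)$ for $e=(i,j)$.

Given $\varphi:W\to\mathbb R$, let $\xi(\varphi)$ be the vector with $\theta_i$-component $\varphi(i)-\varphi(o)$ and $\gamma_e$-component $\varphi(e)-\varphi(i)$. The map $\xi$ is linear and onto. Adding $\xi(\varphi)$ to $x$ changes $\theta_i-\theta_j+\gamma_e$ by $\varphi(e)-\varphi(j)$. Consequently,
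$$x+\xi(\varphi)\in\Xi\ \text{ and }\ x-\xi(\varphi)\in\Xi\quad\Longleftrightarrow\quad\varphi\text{ is 1-Lipschitz for }d.\tag{2.1}$$

Let $F=\{e\mid0<y_e<1\}$, and set $\eta_e=\min\{y_e,1-y_e\}$ for $e\in F$.

**Proposition 2.2.** *Every $\varepsilon\in\operatorname{Err}(\mathcal R_1)$ satisfies $|\varepsilon_e|\le d_e$ for $e\in F$, and $\varepsilon_e=0$ for $e\notin F$.*

*Proof.* Take a decomposition with error $\varepsilon_e$ on $e=(i,j)$. If $e\notin F$, then $Y_e$ is constant and $\varepsilon_e=0$. Otherwise, write $\mathbb E[Y_e(X-x)]=\xi(\varphi)$. The $\gamma_e$-component of this vector is $\varepsilon_e$. Both
$$x+\xi(\varphi)=\mathbb E[Y_eX+(1-Y_e)x]\quad\text{and}\quad x-\xi(\varphi)=\mathbb E[(1-Y_e)X+Y_ex]$$
belong to $\Xi$ by convexity. Hence (2.1) gives $|\varepsilon_e|=|\varphi(e)-\varphi(i)|\le d_e$. □

For a converse, we need one random Lipschitz function that separates all the relevant pairs. Since $Y_e$ has a prescribed mean, pair $e$ will be credited only on an event of probability at most $\eta_e$. The following variant of the arguments of [2, 15, 16] provides such a function.

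**Lemma 2.3.** *Let $(v_e,w_e)$, $e\in F$, be pairs of points in a finite pseudometric space $(W,d)$. Let $\eta_e\in(0,1/2]$ satisfy $\sum_e\eta_e\le B$, where $B\ge1$. There exist a random 1-Lipschitz function $\varphi$ and a random set $A\subseteq F$ such that, for all $e\in F$,*
$$\Pr(e\in A)\le\eta_e,\qquad\mathbb E\big[\mathbf 1_{e\in A}(\varphi(v_e)-\varphi(w_e))\big]\ge\frac{d(v_e,w_e)}{384\,\rho(B,\eta_e)}.$$

*Proof.* Let $\mu$ be the measure obtained by placing mass $\eta_e$ at $v_e$ and at $w_e$ for every $e$. Set $m=\lceil\log2B\rceil$, so that $\mu(W)\le2^m$.

Draw a level $q$ as follows. With probability $1/2$ it is uniform on $\{-m+1,\dots,2m\}$, and otherwise it is uniform on $\{0,m\}$. Given $q$, include each $w\in W$ in a set $Z$ independently with probability $1-\exp(-2^{-q}\mu(w))$. Then $Z$ misses a given set $U$ with probability $\exp(-2^{-q}\mu(U))$. Let $\varphi=\pm d(\cdot,Z)$, with an independent uniform sign, and let $\varphi=0$ if $Z$ is empty.

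Fix $e$, and write $v,w,\eta$ for $v_e,w_e,\eta_e$. Let $D=d(v,w)$ and $p=\lceil\log(1/\eta)\rceil$. If $D=0$, we never place $e$ in $A$, so assume $D>0$. For each integer $n$, let $\lambda_n$ be the least radius in $[0,D/2)$ for which the closed balls about $v$ and $w$ both have mass at least $2^n$. If there is no such radius, let $\lambda_n=D/2$. This sequence is nondecreasing, and
$$\lambda_n=0\ \text{ for }n\le-p,\qquad\lambda_n=D/2\ \text{ for }n\ge m.\tag{2.2}$$
The first equality holds because $\eta\ge2^{-p}$. The second holds because two disjoint balls cannot both have mass at least $2^m$.

Condition on a level $q$ with $\lambda_{q-p}<\lambda_q$. The open ball of radius $\lambda_q$ about one of $v,w$ has mass less than $2^q$. The closed ball of radius $\lambda_{q-p}$ about the other has mass at least $2^{q-p}$. These balls are disjoint. Therefore $Z$ misses the first and meets the second with probability at least
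$$\exp(-1)\big(1-\exp(-2^{-p})\big)\ge2^{-p-2}.$$
Taking the sign into account, $\varphi(v)-\varphi(w)\ge\lambda_q-\lambda_{q-p}$ with conditional probability at least $2^{-p-3}$. Using an auxiliary coin, we select a subevent of conditional probability exactly $2^{-p-3}$ and place $e$ in $A$ on that subevent. At all other levels, we leave $e$ out of $A$. Since $\eta/2<2^{-p}\le\eta$, we obtain $\Pr(e\in A)\le\eta$ and
$$\mathbb E\big[\mathbf 1_{e\in A}(\varphi(v)-\varphi(w))\big]\ge\frac\eta{16}\,\mathbb E[\lambda_q-\lambda_{q-p}].\tag{2.3}$$

First, assume that $p\le m$. Telescoping and (2.2) give $\sum_{q=-m+1}^{2m}(\lambda_q-\lambda_{q-p})=pD/2$. Hence $\mathbb E[\lambda_q-\lambda_{q-p}]\ge pD/(12m)$.

Second, assume that $p>m$. Then
$$(\lambda_0-\lambda_{-p})+(\lambda_m-\lambda_{m-p})\ge\lambda_0+D/2-\lambda_0=D/2,$$
and hence $\mathbb E[\lambda_q-\lambda_{q-p}]\ge D/8$.

In both cases, the right-hand side of (2.3) is at least $\eta D\min\{1,p/m\}/192$. Finally, $m\le2+\log B$, $p\ge\log(1/\eta)\ge1$, and (1.1) imply that $\max\{1,m/p\}/\eta\le2\rho(B,\eta)$. □

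We now turn this random function into a convex combination of interdiction plans.

**Proposition 2.4.** *Let $B\ge1$ be an integer with $\mathbf 1^\top y\le B$. Suppose that $\varepsilon_e=0$ for $e\notin F$ and*
$$|\varepsilon_e|\le\frac{d_e}{2^{12}\rho(B,\eta_e)}\qquad\forall e\in F.$$
*Then $\varepsilon\in\operatorname{Err}(\operatorname{conv}\mathcal D^{2B})$.*

*Proof.* For $e=(i,j)\in F$, let $s_e=1$ if $y_e\le1/2$, and $s_e=-1$ otherwise. Take $(v_e,w_e)=(e,i)$ if $s_e\varepsilon_e\ge0$, and $(v_e,w_e)=(i,e)$ otherwise. Let $(\varphi,A)$ be given by Lemma 2.3.

We first modify this distribution so that the function has mean zero and the set is small. For an outcome of probability $\omega$, split $A$ into $\lceil|A|/B\rceil$ parts of size at most $B$. For each part $A_0$, create two outcomes, $(\varphi,A_0)$ and $(-\varphi,\emptyset)$, each of probability $\omega/4$. The total probability created is at most $(1+\mathbb E|A|/B)/2\le1$. Assign the remainder to $(0,\emptyset)$. The resulting random pair $(\psi,A')$ satisfies $\mathbb E\psi=0$, $|A'|\le B$, and
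$$\pi_e:=\Pr(e\in A')\le\frac{\eta_e}4,\qquad g_e:=\mathbb E\big[\mathbf 1_{e\in A'}(\psi(v_e)-\psi(w_e))\big]\ge\frac{d_e}{1536\,\rho(B,\eta_e)}.$$

Choose $\kappa_e\in[0,1/2]$ with $\kappa_eg_e=|\varepsilon_e|$. Define
$$X=x+\xi(\psi),\qquad Y_e=y_e+s_e\kappa_e(\mathbf 1_{e\in A'}-\pi_e)\quad\forall e\in F,$$
and $Y_e=y_e$ for $e\notin F$. By (2.1), $X\in\Xi$. The choice of $s_e$ and the bound on $\pi_e$ give $Y\in[0,1]^E$. Thus $(X;Y)$ is a decomposition of $(x;y)$. Its error on $e=(i,j)\in F$ is
$$s_e\kappa_e\,\mathbb E[\mathbf 1_{e\in A'}(\psi(e)-\psi(i))]=\varepsilon_e,$$
by the way the pair was ordered. Moreover, in every outcome,
$$\mathbf 1^\top Y\le B+\tfrac12|A'|+\tfrac12\textstyle\sum_e\pi_e\le2B.$$

The polytope $\{y\in[0,1]^E\mid\mathbf 1^\top y\le2B\}$ is integral, and $(X;Y;\Gamma\circ Y)$ is affine in $Y$ for fixed $X$. Every outcome $(X;Y;\Gamma\circ Y)$ therefore belongs to $\operatorname{conv}(\mathcal D^{2B})$, and so does the mean. □

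*Proof of Theorem 2.1*(i). Let $\varepsilon\in\operatorname{Err}(\mathcal R_1)$. At a $(B,\eta)$-point we have $\rho(B,\eta_e)\le\rho(B,\eta)$ for all $e\in F$. By Propositions 2.2 and 2.4, the vector $\varepsilon/(2^{12}\rho(B,\eta))$ belongs to $\operatorname{Err}(\operatorname{conv}\mathcal D^{2B})$. The second inequality follows from $\mathcal D^{2B}\subseteq\mathcal S$. □

### 2.2. Variations and limitations

*Remark 1.* Propositions 2.2 and 2.4 apply arc by arc. An arc whose interdiction variable is nearly integral does not weaken the guarantee for the other arcs. They also hold for both signs of $\varepsilon_e$. Thus Theorem 2.1(i) extends to coefficients $u$ of arbitrary sign and to the two-sided gap used in [1, 14].

*Remark 2.* The set $\mathcal D^{2B}$ cannot be replaced by $\mathcal D^B$. Consider arcs $(1,2)$ and $(1,3)$, with all rewards, capacities, and bounds equal to 1. Let $B=1$, $\theta=(1/2,0,0)$, and $\gamma=y=(1/2,1/2)$. A decomposition arising from $\mathcal D^1$ has $\Gamma_{12}=\Gamma_{13}=1-\Theta_1$ and $Y_{12}+Y_{13}=1$, so its errors sum to zero. However, $\operatorname{gap}(\mathcal R_1)=1/2$.

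*Remark 3.* The network structure is essential. Replace $\Xi$ by $\{\gamma\in\mathbb R^{2B}\mid\sum_e|\gamma_e-1|\le1\}$, and take $u=\gamma=\mathbf 1$ and $y=\frac12\mathbf 1$. Each term alone admits error $1/2$. The errors of a single decomposition sum to at most $\frac12\mathbb E\sum_e|\Gamma_e-1|\le1/2$. The ratio is then $2B$.

*Remark 4.* Short paths and cycles account for most of the improvement observed in [5], but they carry no finite worst-case guarantee. Consider a cycle with all bounds equal to 2 and with $\theta=\mathbf 1$. Let one arc $e$ have $r_e=\gamma_e=1$ and $y_e=1/2$, and let $r$, $\gamma$, and $y$ vanish on all other arcs. In every decomposition all potentials coincide, so the error on $e$ is zero. On any path containing $e$, shifting the potentials on one side of $e$ by $\pm1$ gives error $1/2$. The inequalities of the entire cycle are therefore needed, however long it is.

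## 3. Worst-case transportation networks

All of our instances have the following form. Fix an integer $k\ge1$ and $\eta\in(0,1/2]$, and let $M=2k/\eta$. The arcs go from plants to markets and are partitioned into a set $L$ of *links* and a set $F$ of *marked arcs*. All capacities equal 1, and all bounds $\hat\theta_i$ and $\hat\gamma_e$ equal $3M$. We set $\theta_i=M+2$ for plants, $\theta_j=M$ for markets, and
$$(r_e,\gamma_e,y_e)=\begin{cases}(1,\,0,\,0)&\text{if }e\in L,\\(M+2,\,M,\,\eta)&\text{if }e\in F.\end{cases}$$
For $\varphi\in\mathbb R^V$ and $e=(i,j)$, we write $a_e(\varphi)=\varphi_j-\varphi_i$. We call $h:V\to[0,k]$ *monotone* if $-1\le a_e(h)\le0$ for every link $e$.

**Lemma 3.1.** (a) *For every decomposition, $\varphi=\Theta-\theta$ has mean zero and satisfies $a_e(\varphi)\le1$ for $e\in L$. The errors vanish on $L$ and sum to at most*
$$\eta|F|+\mathbb E\sum_{e\in F}(a_e(\varphi)-1)^+.$$

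(b) *Let $h$ be monotone. Then $\operatorname{Err}(\operatorname{conv}\mathcal S)$ contains every $\varepsilon$ that vanishes on $L$ and satisfies $0\le\varepsilon_e\le a_e(h)^+/2$ on $F$.*

*Proof.* For (a), the bound $\gamma_e\ge0$ is tight on a link. Hence $\Gamma_e=0$, and the dual constraint reads $a_e(\varphi)\le1$. On a marked arc the dual constraint is tight, so $\Gamma_e=M+a_e(\varphi)$. The error is then $\mathbb E[Y_ea_e(\varphi)]\le\eta+\mathbb E(a_e(\varphi)-1)^+$.

For (b), let $\zeta\in\{0,1\}$ have mean $\eta$, and put $\varphi=(\zeta/\eta-1)h$. On links, $a_e(\varphi)\le0$ when $\zeta=1$, and $a_e(\varphi)\le1$ when $\zeta=0$. Define $\Theta=\theta+\varphi$, with $\Gamma_e=0$ on $L$ and $\Gamma_e=M+a_e(\varphi)$ on $F$. All bounds hold because $|\varphi_i|\le M/2$. Let $Y_e=0$ on $L$ and $Y_e=\eta+\kappa_e(\zeta-\eta)$ on $F$, with $\kappa_e\in[0,1]$. This decomposition has error $\kappa_e(1-\eta)a_e(h)$ on $e\in F$. Since $1-\eta\ge1/2$, the values $\kappa_e$ can be chosen to produce $\varepsilon$. □

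Part (b) uses the fact that a link restricts potentials in one direction only. A move of size about $1/\eta$ in the free direction, made with probability $\eta$, produces an error that does not shrink with $\eta$.

### 3.1. Networks that encode stable sets

Let $K$ be a graph on $\{1,\dots,k\}$ with stability number $\alpha$. Create a plant and a market for each $w\in\{0,1,\dots,k\}$. Mark the arcs $(w,w)$ for $w\ge1$. Let $(w,w')$ be a link whenever $w$ and $w'$ are adjacent in $K$ or at least one of them is 0.

**Proposition 3.2.** *For this instance, $\alpha/2\le\operatorname{gap}(\operatorname{conv}\mathcal S)\le\alpha+\eta k$ and $\operatorname{gap}(\mathcal R_1)\ge k/2$.*

*Proof.* Given a stable set $U$, let $h$ equal 1 on the markets in $U$ and on the plants outside $U$, and 0 elsewhere. No link has both ends in $U$, so $h$ is monotone. Further, $a_{(w,w)}(h)=1$ for $w\in U$. Lemma 3.1(b) with a maximum stable set gives the first inequality. Applied to singletons, it gives the last.

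For the remaining inequality, take a decomposition and write $b_w=a_{(w,w)}(\varphi)$. If $(w,w')$ is a link, then so is $(w',w)$, and adding their constraints gives $b_w+b_{w'}\le2$. Hence $b_0\le1$, the set $\{w\ge1\mid b_w>1\}$ is stable, and $b_w-1\le1-b_0$ for all $w$. It follows that
$$\sum_{w\ge1}(b_w-1)^+\le\alpha(1-b_0).$$
The right-hand side has mean $\alpha$, and Lemma 3.1(a) completes the proof. □

The value $\operatorname{gap}(\mathcal R_1)$ is computable in polynomial time, since each $\operatorname{conv}(\mathcal S_{\{e\}})$ has a disjunctive formulation with two disjuncts. We next show that a loss of order $1/\eta$ is shared by every efficiently computable relaxation of $\mathcal S$, unless P = NP. We use the following consequence of the 2-to-2 games theorem [10, 11]. For every $\delta>0$, it is NP-hard to distinguish graphs on $k$ nodes with $\alpha\ge(1-1/\sqrt2-\delta)k$ from those with $\alpha\le\delta k$.

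**Corollary 3.3.** *Fix a rational $\eta\in(0,1/7)$. Given a transportation network and a point with $y\in\{0,\eta\}^E$, it is NP-hard to find a number $g$ with $\operatorname{gap}(\operatorname{conv}\mathcal S)\le g\le\operatorname{gap}(\operatorname{conv}\mathcal S)/(7\eta)$.*

*Proof.* By Proposition 3.2, $g\ge(1-1/\sqrt2-\delta)k/2$ for graphs of the first kind, and $g\le(1+\delta/\eta)k/7$ for graphs of the second kind. Since $(1-1/\sqrt2)/2>1/7$, these ranges are disjoint for small $\delta$. □

### 3.2. Simultaneous relaxation of many terms

We use the existence of bounded-degree expanders; see [8]. There are constants $\Delta\ge2$ and $\beta>0$ such that, for every $k$, some graph $K$ on $k$ nodes has all degrees less than $\Delta$ and satisfies
$$|\{w\mid\operatorname{dist}_K(w,U)\le1\}|\ge(1+\beta)|U|\qquad\text{whenever }|U|\le k/2.\tag{3.1}$$
The marked arcs are supplied by the following lemma.

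**Lemma 3.4.** *Let $K$ be a connected graph on $k$ nodes with degrees less than $\Delta$, and let $R,t\ge1$ be integers with $16t\Delta^{8R}\le k$. There is a set $F$ of at least $k/2$ ordered pairs of nodes with the following properties.*

(a) *No two pairs have the same first entry or the same second entry, and the two entries of each pair are at distance greater than $R$.*

(b) *Every $T\subseteq F$ with $|T|\le t$ can be split into at most six classes, each of which admits a 1-Lipschitz function $\chi$ from the nodes of $K$ to $[0,R]$ with $\chi(w')-\chi(w)\ge R/2$ for all pairs $(w,w')$ in the class.*

The proof, which appears in the appendix, pairs the nodes at random. Any small collection of pairs then has an endpoint that is far from almost all the others, so Lipschitz functions can be built one pair at a time.

*Proof of Theorem 2.1*(iii). Let $k=B$, and let $K$ satisfy (3.1), which implies that it is connected. Let $\ell$ be the least integer with $(1+\beta)^\ell\ge1+1/\eta$. Then $\ell\le c_1\log(1/\eta)$ for an absolute constant $c_1$. Let $R$ be the largest integer with $16t\Delta^{8R}\le k$. By assumption, $\log(k/t)\ge C\log(1/\eta)\ge C$. For a sufficiently large absolute constant $C$, we therefore have
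$$R\ge\frac{\log(k/t)}{16\log\Delta}\ge8\ell.\tag{3.2}$$

Create a plant and a market for each node of $K$. Let $(w,w')$ be a link if $\operatorname{dist}_K(w,w')\le2\ell$, and mark the pairs $F$ given by Lemma 3.4. No marked arc is a link, because $R\ge2\ell$. Since $\eta|F|\le B$, the point under study is a $(B,\eta)$-point.

*First, we show that $\operatorname{gap}(\operatorname{conv}\mathcal S)\le2\eta k$.* Let $I$ be a set of plants and $J$ a set of markets with no link between them. Viewed as node sets of $K$, they have disjoint $\ell$-neighborhoods. One of these neighborhoods, say that of $I$, has at most $k/2$ nodes. By repeated use of (3.1), it has at least $(1+1/\eta)|I|$ nodes, and none of them is in $J$. The other case is symmetric, and so
$$\min\{|I|,|J|\}\le\eta\,(k-|I|-|J|).\tag{3.3}$$

Take $\varphi$ as in Lemma 3.1(a). For $\tau\in\mathbb R$, let $I_\tau$ be the set of plants with $\varphi_i\le\tau$, and let $J_\tau$ be the set of markets with $\varphi_j-1>\tau$. No link joins these sets. A marked arc $e$ joins them for a set of values $\tau$ of length $(a_e(\varphi)-1)^+$. Since $F$ is a matching, (3.3) gives
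$$\sum_{e\in F}(a_e(\varphi)-1)^+\le\int\min\{|I_\tau|,|J_\tau|\}\,d\tau\le\eta\int(k-|I_\tau|-|J_\tau|)\,d\tau.$$
The last integrand is the number of plants with $\varphi_i>\tau$ minus the number of markets with $\varphi_j-1>\tau$. Its integral is
$$\sum_{\text{plants }i}\varphi_i-\sum_{\text{markets }j}(\varphi_j-1),$$
which has mean $k$. Lemma 3.1(a) now yields the claim.

*Second, we exhibit a vector in $\operatorname{Err}(\mathcal R_t)$.* Let $\varepsilon$ vanish on $L$ and equal $\varepsilon^*=R/(192\ell)$ on $F$. Given $T\subseteq E$ with $|T|\le t$, split $T\cap F$ as in Lemma 3.4(b). For a class with function $\chi$, define
$$h(\text{plant }w)=\frac{\chi(w)}{4\ell}+\frac12,\qquad h(\text{market }w)=\frac{\chi(w)}{4\ell}.$$
This function takes values in $[0,k]$. It is monotone because $\chi$ varies by at most $2\ell$ across a link. By (3.2), every arc $e$ of the class satisfies
$$a_e(h)\ge\frac R{8\ell}-\frac12\ge\frac R{16\ell}=12\varepsilon^*.$$
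By Lemma 3.1(b), the vector equal to $6\varepsilon^*$ on the class and to zero elsewhere belongs to $\operatorname{Err}(\operatorname{conv}\mathcal S)$. In particular, $\operatorname{gap}(\operatorname{conv}\mathcal S)>0$. Give weight $1/6$ to each of these vectors, and any remaining weight to the zero vector. The result is an element of $\operatorname{Err}(\operatorname{conv}\mathcal S)$ that agrees with $\varepsilon$ on $T$. Hence $\varepsilon\in\operatorname{Err}(\mathcal R_t)$.

*Third, we show that $\varepsilon\in\operatorname{Err}(\mathcal R_t^+)$.* Let $P$ be a path or a cycle. If $P$ has at most one marked arc, it suffices to restrict to $P$ a decomposition obtained in the second step.

Otherwise, delete the marked arcs from $P$. The two ends of each marked arc then lie in different components. Let $h$ be constant on each component, with values chosen independently and uniformly from $\{0,8\varepsilon^*\}$. Every such $h$ is monotone for the network $P$. Lemma 3.1(b), applied to $P$, shows that the errors $a_e(h)^+/2$ are attainable in $\operatorname{conv}(\mathcal S(P))$. Their mean is $\varepsilon^*$ on each marked arc, as required.

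We conclude that $\operatorname{gap}(\mathcal R_t^+)\ge k\varepsilon^*/2$. Together with the first step, (3.2), and (1.1), this gives
$$\frac{\operatorname{gap}(\mathcal R_t^+)}{\operatorname{gap}(\operatorname{conv}\mathcal S)}\ge\frac R{768\,\eta\ell}\ge c_2\,\frac{\log(B/t)}{H(\eta)}$$
for an absolute constant $c_2>0$. □

*Proof of Theorem 2.1*(ii). First, assume that $B\ge\eta^{-C}$. By (1.1) and $C\ge2$, we have $\log B/H(\eta)\ge1/\eta$, so $\rho(B,\eta)\le2\log B/H(\eta)$. Since $\mathcal R_1^+\subseteq\mathcal R_1$, the preceding proof with $t=1$ gives a ratio of at least $c_2\rho(B,\eta)/2$.

Second, assume that $B<\eta^{-C}$. Then (1.1) gives $\rho(B,\eta)\le(1+C)/\eta$. Apply Proposition 3.2 to the complete graph on $k=\lfloor1/\eta\rfloor$ nodes. We obtain $\mathbf 1^\top y\le1\le B$, $0<\operatorname{gap}(\operatorname{conv}\mathcal S)\le2$, and $\operatorname{gap}(\mathcal R_1)\ge1/(4\eta)$. The ratio is at least $1/(8\eta)$.

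Both (ii) and (iii) therefore hold with $c=\min\{c_2/2,\,1/(8+8C)\}$. □

## 4. Conclusion

We determine, up to an absolute constant, the worst-case ratio between the gap of the path and cycle inequalities and the gap of the simultaneous convex hull at $(B,\eta)$-points. For fixed $\eta$, the ratio is logarithmic in the budget on every network. Its order is unchanged by multipath and multicycle inequalities and by the hulls of any fixed number of terms.

Our constants are not optimized, and they are too large to predict behavior on instances of the size tested in [5]. Three questions remain open:

1. What is the worst-case ratio of $\mathcal R_t$ when $t$ is close to $B$ or exceeds $\eta^CB$?
2. Does the two-sided gap of [1, 14] have the same dependence on $\eta$? Our upper bound covers it, but our lower bounds concern overestimation.
3. Can a tractable relaxation of another kind, such as a semidefinite one, reduce the factor $\log B$?

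## 5. Appendix

*Proof of Lemma 3.4.* Let $N=\Delta^{2R}$. Every ball of radius $2R$ has at most $N$ nodes, and $16tN^4\le k$. Draw a uniformly random permutation $\sigma$ of the nodes, and consider two events.

The first event is that more than $k/2$ nodes $w$ satisfy $\operatorname{dist}_K(w,\sigma(w))\le R$. The expected number of such nodes is at most $N$. This event therefore has probability at most $2N/k\le1/8$.

The second event is that, for some integer $s$ with $1\le s\le t/2$, a union $U$ of $s$ balls of radius $2R$ contains both $w$ and $\sigma(w)$ for at least $2s$ nodes $w$. We have $|U|\le sN$, and $\sigma$ maps a given set of $2s$ nodes into $U$ with probability at most $(sN/k)^{2s}$. For fixed $s$, the probability is thus at most
$$\binom ks\binom{sN}{2s}\left(\frac{sN}k\right)^{2s}\le\left(\frac{\exp(3)N^4s}{4k}\right)^s\le\left(\frac{\exp(3)}{128}\right)^s\le6^{-s}.$$
The sum over $s$ is at most $1/5$.

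We may therefore fix $\sigma$ so that neither event occurs. Let $F$ consist of the pairs $(w,\sigma(w))$ whose entries are at distance greater than $R$. Then $|F|\ge k/2$, and (a) holds.

We claim that every nonempty $T\subseteq F$ with $|T|\le t$ contains a pair with an endpoint $w$ such that at most two other pairs of $T$ have an endpoint within distance $R$ of $w$. Suppose not. Choose a maximal set of endpoints at mutual distances greater than $2R$, and let $s$ be its size. The balls of radius $R$ about these points are disjoint. Each contains at least four of the $2|T|$ endpoints, counted with multiplicity. Hence $2s\le|T|\le t$. By maximality, the balls of radius $2R$ about the same points contain all endpoints of $T$. The second event then occurs, which is a contradiction.

By repeatedly removing a pair given by the claim, we can order $T$ so that each pair $e$ has a distinguished endpoint $w_e$ that is within distance $R$ of the endpoints of at most two earlier pairs. Color the pairs greedily with three colors, so that each pair differs in color from those earlier pairs. Then $w_e$ is at distance greater than $R$ from all endpoints of earlier pairs of its color. It is also at distance greater than $R$ from the other endpoint $\bar w_e$ of $e$.

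Recall that a 1-Lipschitz function $\chi$ with values in $[0,R]$, defined on a nonempty set $U$ of nodes, extends to all nodes with the same properties through
$$w\mapsto\min\Big\{R,\ \min_{v\in U}\big(\chi(v)+\operatorname{dist}_K(v,w)\big)\Big\}.$$
Fix a color and process its pairs in order. For pair $e$, first extend $\chi$ to $\bar w_e$, using the value 0 for the first pair. Then set $\chi(w_e)$ to whichever of $0$ and $R$ is farther from $\chi(\bar w_e)$. The function remains 1-Lipschitz, because $w_e$ is at distance greater than $R$ from every node already assigned a value.

After a final extension to all nodes, $|\chi(w')-\chi(w)|\ge R/2$ for every pair $(w,w')$ of this color. Split these pairs into two classes according to the sign of $\chi(w')-\chi(w)$, and use $\chi$ for the positive class and $R-\chi$ for the negative class. Doing so for each of the three colors proves (b). □
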